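\documentclass{amsart}
\usepackage{amssymb,amsmath,fullpage}

\newcommand{\R}{\mathbb{R}}
\newcommand{\vf}{\varphi}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bs}{\mathbf{s}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\begin{document}

\title{A Telescoping Proof of a Stochastic Gradient Descent Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We prove Hao Wu's convergence theorem for stochastic gradient descent by summing one-step inequalities, with no martingale convergence theorem and no level-crossing argument.
\end{abstract}

\maketitle

\section{Almost Sure Convergence of Stochastic Gradient Descent}

\subsection{Statement of the theorem}

Vectors are columns, and $\|\cdot\|$ is the Euclidean norm. We write $B^l_r$ for the open ball of radius $r$ about the origin of $\R^l$, with $B^l_\infty=\R^l$. The following is \cite[Theorem 1.1]{Wu}, with the same hypotheses and conclusions.

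\begin{theorem}[Wu]\label{thm-sgd}
Let $0<\rho\leq\infty$, and suppose that the following hold.
\begin{enumerate}
	\item The random variables $\by_0,\by_1,\dots$ take values in $B^m_\rho$, are independent, and have a common law $\mu$.
	\item The function $f:\R^n\times B^m_\rho\to\R$ has these properties:
	\begin{enumerate}
		\item $f(\bx,\by)$ is $\mu$-measurable in $\by$ and continuously differentiable in $\bx$.
		\item\label{assumption-bounds} For each $0<r<\infty$, both $f$ and $\nabla_\bx f$ are bounded on $B^n_r\times B^m_\rho$, and $\nabla_\bx f$ is Lipschitz in $\bx$ on this set, with a constant independent of $\by$.
		\item\label{assumption-outward} For some $R_0>0$, we have $\bx^T\nabla_\bx f(\bx,\by)\geq 0$ whenever $\|\bx\|\geq R_0$ and $\by\in B^m_\rho$.
	\end{enumerate}
	\item The numbers $a_k>0$ satisfy $\sum_{k=0}^\infty a_k=\infty$ and $\sum_{k=0}^\infty a_k^2<\infty$. Their supremum is denoted by $A$.
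	\item The point $\bx_0\in\R^n$ is fixed, and $\vf>0$ is an upper bound for $\|\nabla_\bx f\|$ on $B^n_{R_1}\times B^m_\rho$, where
	\[
	R_1=\Big(C+\sum_{k=0}^\infty a_k^2\Big)^{1/2},\qquad C=\max\{\|\bx_0\|^2,\ R_0^2+2AR_0\}.
	\]
\end{enumerate}
Put $F(\bx)=\int f(\bx,\by)\,d\mu(\by)$ and
\[
\bx_{k+1}=\bx_k-\frac{a_k}{\vf}\nabla_\bx f(\bx_k,\by_k)\qquad (k\geq 0).
\]
Then, with probability one,
\begin{itemize}
	\item $F(\bx_k)$ has a finite limit,
	\item $\nabla F(\bx_k)\to\mathbf{0}$,
	\item $\nabla F$ vanishes at every limit point of $\{\bx_k\}$.
\end{itemize}
\end{theorem}

Assumption (\ref{assumption-outward}) goes back to Bottou \cite[Section 5]{Bottou} and keeps the iterates bounded. Beyond boundedness, Wu's proof rests on two tools. The first is the Martingale Convergence Theorem, which is used to show that $F(\bx_k)$ converges. The second is an argument by contradiction, in the manner of Bertsekas and Tsitsiklis \cite{BT}, which follows $\|\nabla F(\bx_k)\|$ through infinitely many crossings between two levels. Crossing arguments also underlie the streamlined treatments in \cite{Li-Milzarek,Orabona}.

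The shortest route to Theorem \ref{thm-sgd} that we know from the literature uses the same two tools in packaged form. It quotes a supermartingale convergence theorem, such as that of Robbins and Siegmund \cite{RS}. Then, as in Li and Orabona \cite[proof of Theorem 1]{Li-Orabona}, it quotes a lemma on sequences due to Alber, Iusem and Solodov \cite[Proposition 2]{AIS} (see also \cite[Lemma A.5]{Mairal}), which contains the crossing argument.

The proof below needs neither tool. One inequality for the \emph{cube} of $\|\nabla F(\bx_k)\|$ replaces the crossing argument. One inequality for the distance from $F(\bx_k)$ to its running minimum or maximum replaces martingale convergence. From measure theory we use only Fubini's theorem and monotone and dominated convergence.

\subsection{Proof of the theorem}

Lemma \ref{lemma-bounded} is Wu's boundedness argument \cite[Lemma 1.2]{Wu}, which we reprove, and Lemma \ref{lemma-descent} is the usual descent estimate. The simplification lies in Lemmas \ref{lemma-gradient} and \ref{lemma-value}, whose devices come from other subjects. The cube is a discrete, one-sided form of the device behind G.~Tao's version of Barb\u{a}lat's lemma \cite{Tao}; compare \cite[proof of Lemma 6]{FW}. The recursion in Lemma \ref{lemma-value} is Lindley's \cite{Lindley}, and squaring it is Kingman's method for bounding waiting times in a queue \cite{Kingman}. Close relatives of that lemma are the pathwise proofs of Doob's inequalities in \cite{ABPST} and the bound on the expected diameter of a martingale in \cite{DGM}.

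By Assumption (\ref{assumption-bounds}) and dominated convergence, $F$ is continuously differentiable on $\R^n$, and $\nabla F(\bx)=\int\nabla_\bx f(\bx,\by)\,d\mu(\by)$. Integrating the bounds on $f$ and $\nabla_\bx f$, we obtain constants $D,M>0$ such that
\begin{equation}\label{eq-constants}
|F(\bx)-F(\bx')|\leq D,\qquad \|\nabla F(\bx)\|\leq\vf,\qquad \|\nabla F(\bx)-\nabla F(\bx')\|\leq M\|\bx-\bx'\|
\end{equation}
for all $\bx,\bx'\in B^n_{R_1}$. The map $\nabla_\bx f$ is continuous in $\bx$ and measurable in $\by$, hence jointly measurable. So $\bx_k$ is a measurable function of $\by_0,\dots,\by_{k-1}$. Let $E$ denote expectation, and let $E_k$ denote integration in $\by_k$ against $\mu$ with $\by_0,\dots,\by_{k-1}$ held fixed. By independence and Fubini's theorem, $E(E_kZ)=E(Z)$ for each bounded measurable function $Z$ of $\by_0,\dots,\by_k$. We abbreviate
\[
\bs_k=\bx_{k+1}-\bx_k,\qquad \Delta_k=F(\bx_{k+1})-F(\bx_k),\qquad b_k=\|\nabla F(\bx_k)\|.
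\]

\begin{lemma}\label{lemma-bounded}
For every $k\geq 0$, we have $\|\bx_k\|<R_1$ and $\|\bs_k\|\leq a_k$.
\end{lemma}

\begin{proof}
We show inductively that $\|\bx_k\|^2\leq C+\sum_{j<k}a_j^2$, the case $k=0$ being clear. If this holds for $k$, then $\|\bx_k\|<R_1$, and so $\|\bs_k\|\leq a_k$ by the choice of $\vf$. The number $\|\bx_k\|^2+2\bx_k^T\bs_k$ is at most $\|\bx_k\|^2$ if $\|\bx_k\|\geq R_0$, by Assumption (\ref{assumption-outward}), and is at most $R_0^2+2AR_0\leq C$ otherwise. Hence
\[
\|\bx_{k+1}\|^2\leq\max\{\|\bx_k\|^2,C\}+a_k^2\leq C+\sum_{j\leq k}a_j^2. \qedhere
\]
\end{proof}

\begin{lemma}\label{lemma-descent}
We have $|\Delta_k|\leq\vf a_k$, and the sums $\sum_k a_kE(b_k^2)$ and $\sum_k E|E_k\Delta_k|$ are finite.
\end{lemma}

\begin{proof}
By the Mean Value Theorem, $\Delta_k=\nabla F(\mathbf{z})^T\bs_k$ for some $\mathbf{z}$ on the segment from $\bx_k$ to $\bx_{k+1}$. This segment lies in $B^n_{R_1}$ and has length at most $a_k$. So \eqref{eq-constants} gives $|\Delta_k|\leq\vf a_k$ and $|\Delta_k-\nabla F(\bx_k)^T\bs_k|\leq Ma_k^2$. Since $E_k\bs_k=-\frac{a_k}{\vf}\nabla F(\bx_k)$, it follows that
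\begin{equation}\label{eq-drift}
\Big|E_k\Delta_k+\frac{a_k}{\vf}b_k^2\Big|\leq Ma_k^2.
\end{equation}
Take expectations and sum over $k<l$ to get
\[
\frac{1}{\vf}\sum_{k<l}a_kE(b_k^2)\leq E\big(F(\bx_0)-F(\bx_l)\big)+M\sum_{k<l}a_k^2\leq D+M\sum_{k=0}^\infty a_k^2.
\]
Thus the first sum in the lemma is finite. By \eqref{eq-drift}, so is the second.
\end{proof}

\begin{lemma}\label{lemma-gradient}
Almost surely, $b_k\to 0$.
\end{lemma}

\begin{proof}
By Lemma \ref{lemma-descent} and monotone convergence, $\sum_j a_jb_j^2<\infty$ almost surely. Fix an outcome for which this holds. Then $\liminf_l b_l=0$, because $\sum_j a_j=\infty$. By \eqref{eq-constants} and Lemma \ref{lemma-bounded}, $b_j-b_{j+1}\leq Ma_j$. As $t\mapsto t^3$ is convex on $[0,\infty)$,
\begin{equation}\label{eq-cube}
b_j^3-b_{j+1}^3\leq 3b_j^2(b_j-b_{j+1})\leq 3Ma_jb_j^2.
\end{equation}
Sum over $k\leq j<l$, and let $l\to\infty$ along a subsequence on which $b_l\to0$. The result is
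\[
b_k^3\leq 3M\sum_{j\geq k}a_jb_j^2,
\]
and the right side, being the tail of a convergent series, tends to $0$.
\end{proof}

\begin{lemma}\label{lemma-value}
Almost surely, $F(\bx_k)$ has a finite limit.
\end{lemma}

\begin{proof}
Fix $K\geq0$. For $k\geq K$, put
\[
U_k=F(\bx_k)-\min_{K\leq j\leq k}F(\bx_j),\qquad V_k=\max_{K\leq j\leq k}F(\bx_j)-F(\bx_k).
\]
Then $U_K=0$ and $U_{k+1}=\max\{U_k+\Delta_k,0\}$, so $U_{k+1}^2\leq(U_k+\Delta_k)^2$. Since $U_k$ lies in $[0,D]$ and depends only on $\by_0,\dots,\by_{k-1}$,
\[
E(U_{k+1}^2)-E(U_k^2)\leq 2E(U_k\,E_k\Delta_k)+E(\Delta_k^2)\leq 2D\,E|E_k\Delta_k|+\vf^2a_k^2.
\]
Let $\varepsilon_K$ be the sum of the right side over all $k\geq K$. By Lemma \ref{lemma-descent}, $\varepsilon_K\to0$ as $K\to\infty$. Telescoping gives $(E(U_l))^2\leq E(U_l^2)\leq\varepsilon_K$ for all $l\geq K$. The same computation with $-\Delta_k$ in place of $\Delta_k$ gives $(E(V_l))^2\leq\varepsilon_K$. As $l\to\infty$, the sum $U_l+V_l$ increases to $\sup_{j\geq K}F(\bx_j)-\inf_{j\geq K}F(\bx_j)$. So, by monotone convergence,
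\[
E\Big(\limsup_{j\to\infty}F(\bx_j)-\liminf_{j\to\infty}F(\bx_j)\Big)\leq 2\sqrt{\varepsilon_K}.
\]
Letting $K\to\infty$ shows that the bounded sequence $\{F(\bx_j)\}$ converges almost surely.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-sgd}]
The first two conclusions are Lemmas \ref{lemma-value} and \ref{lemma-gradient}. The third follows from the second, since $\nabla F$ is continuous on $\R^n$.
\end{proof}

\begin{remark}
The two simplifications are independent. A reader content to quote Doob's theorem that a bounded supermartingale converges almost surely \cite[Chapter 11]{Williams} can replace the proof of Lemma \ref{lemma-value} by one sentence: by \eqref{eq-drift}, $F(\bx_k)+M\sum_{j\geq k}a_j^2$ is a bounded supermartingale. With that prerequisite, which Wu's proof also has, the whole proof consists of Lemma \ref{lemma-bounded} and the summation of Inequalities \eqref{eq-drift} and \eqref{eq-cube}.
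\end{remark}

\begin{thebibliography}{99}

\bibitem{ABPST} B. Acciaio, M. Beiglb\"ock, F. Penkner, W. Schachermayer, J. Temme, \emph{A trajectorial interpretation of Doob's martingale inequalities}, Ann. Appl. Probab. \textbf{23} (2013), 1494--1505.

\bibitem{AIS} Ya. I. Alber, A. N. Iusem, M. V. Solodov, \emph{On the projected subgradient method for nonsmooth convex optimization in a Hilbert space}, Math. Programming \textbf{81} (1998), 23--35.

\bibitem{BT} D. P. Bertsekas, J. N. Tsitsiklis, \emph{Gradient convergence in gradient methods with errors}, SIAM J. Optim. \textbf{10} (2000), 627--642.

\bibitem{Bottou} L. Bottou, \emph{On-line learning and stochastic approximations}, in On-line Learning in Neural Networks, Cambridge University Press, 1998, 9--42.

\bibitem{DGM} L. E. Dubins, D. Gilat, I. Meilijson, \emph{On the expected diameter of an $L_2$-bounded martingale}, Ann. Probab. \textbf{37} (2009), 393--402; arXiv:0807.3571.

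\bibitem{FW} B. Farkas, S.-A. Wegner, \emph{Variations on Barb\u{a}lat's lemma}, Amer. Math. Monthly \textbf{123} (2016), 825--830; arXiv:1411.1611.

\bibitem{Kingman} J. F. C. Kingman, \emph{Some inequalities for the queue GI/G/1}, Biometrika \textbf{49} (1962), 315--324.

\bibitem{Li-Milzarek} Xiao Li, A. Milzarek, \emph{A unified convergence theorem for stochastic optimization methods}, arXiv:2206.03907.

\bibitem{Li-Orabona} Xiaoyu Li, F. Orabona, \emph{On the convergence of stochastic gradient descent with adaptive stepsizes}, AISTATS 2019; arXiv:1805.08114.

\bibitem{Lindley} D. V. Lindley, \emph{The theory of queues with a single server}, Proc. Cambridge Philos. Soc. \textbf{48} (1952), 277--289.

\bibitem{Mairal} J. Mairal, \emph{Stochastic majorization-minimization algorithms for large-scale optimization}, NIPS 2013; arXiv:1306.4650.

\bibitem{Orabona} F. Orabona, \emph{Almost sure convergence of SGD on smooth non-convex functions}, blog post, parameterfree.com, 2020.

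\bibitem{RS} H. Robbins, D. Siegmund, \emph{A convergence theorem for non negative almost supermartingales and some applications}, in Optimizing Methods in Statistics, Academic Press, 1971, 233--257.

\bibitem{Tao} G. Tao, \emph{A simple alternative to the Barb\u{a}lat lemma}, IEEE Trans. Automat. Control \textbf{42} (1997), 698.

\bibitem{Williams} D. Williams, \emph{Probability with Martingales}, Cambridge University Press, 1991.

\bibitem{Wu} H. Wu, \emph{A stochastic gradient descent theorem and the back-propagation algorithm}, arXiv:2104.00539.

\end{thebibliography}

\end{document}
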